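# The Exact Cost of Serving Randomly Rounded VNF Demand with Reserved and On-Demand VMs: Fusing Cloud Leasing and Young Tableaux

Claude

*Autonomous unpublished manuscript*

***Abstract*—A proactive provider of virtual network functions (VNFs) rounds a fractional demand prediction at random and then leases virtual machines (VMs) to cover the result. We ask what it costs to cover this rounded stream optimally. We study reserved VMs that last $\tau$ slots at price $r$, together with on-demand VMs at price 1 per slot. For integer $r$ and any integer demand sequence, we show that the offline optimum counts the cells added to a Young tableau that evolves by jeu de taquin. When a fixed prediction is rounded independently in each slot, the tableau has an explicit stationary law, which gives the long-run optimal cost in closed form. The formula extends to all i.i.d. two-level demands and to non-integer prices. It also governs large fleets. For integer $r<\tau$ and i.i.d. demand with mean $\mu$, standard deviation $\sigma$ and a fixed bounded noise shape, randomness costs as much as $(1+o(1))\sigma^2(\tau-r)/\mu$ extra reserved VMs as $\mu/\sigma\to\infty$. For short-term VMs with longer billing cycles and deployment costs, we obtain upper and lower bounds.**

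## I. INTRODUCTION

Network Function Virtualization lets a provider run network functions on VMs leased from a public cloud. The cloud sells the same VM on two timescales: a long reservation at a discount, or a short rental at full price. Zhang, Wu, Li and Lau [1] designed a proactive algorithm, POLAR, for this setting. It learns a fractional prediction $\theta$, rounds it to an adjacent integer by a coin toss in each slot, and buys VMs to cover the rounded stream.

POLAR is measured against a benchmark that fixes $\theta$, rounds it in the same way, and covers the outcome optimally in hindsight. In [1], this cost is bounded below by that of $\theta$ permanently reserved VMs, and is computed by brute force in the experiments. The bound is tight for integer $\theta$. For fractional $\theta$, rounding adds nothing to the expected prediction loss, but it does add to the leasing cost. We ask: *what exactly does it cost to cover a randomly rounded prediction with leases?*

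Write $\theta=B+p$, with $B$ an integer and $0<p<1$. It is tempting to reserve $B$ VMs permanently and treat the fluctuating top VM as a separate problem. This is suboptimal. A provider with many staggered leases can obtain a temporary extra VM by replacing a lease shortly before it expires. The steady VMs thus help to absorb the fluctuation, and the problem does not split into demand layers. The natural dynamic program has a $(\tau-1)$-dimensional state [2].

We solve the problem in two steps. First, we encode the dynamic program in one Young tableau, whose columns are the demand layers and whose entries are recent time slots. Expired entries are removed by jeu de taquin, which carries out the exchanges between layers. The number of cells ever added equals the offline optimum (Theorem 1).

Second, we show that under rounded demand each update is a bijection followed by the resampling of one cell. This identifies the stationary law. For an integer price $1\le r\le\tau$, and with $q=1-p$, the optimal long-run cost per slot is

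$$
c(r,B,p)=\frac{rB+\mathbb E J}{\tau},\qquad
\Pr[J=j]\ \propto\ \binom{B+\tau}{j}\binom{B+r-j}{B}p^jq^{r-j},\quad 0\le j\le r \tag{1}
$$

(Theorem 2). At $B=0$, the law of $J$ is the truncated binomial of Engset's loss formula.

The formula reaches beyond rounding. It gives the exact cost of every i.i.d. two-level demand, and the exact worst case among i.i.d. demands with a given mean and range (Theorem 3). For bounded i.i.d. noise, integer $r<\tau$ and large $\mu/\sigma$, it shows that randomness costs about $\sigma^2(\tau-r)/\mu$ extra reserved VMs (Theorem 4). A fixed reservation level pays for order $\sigma$ extra VMs.

Sec. II reviews related work and Sec. III states the model. Sec. IV presents the tableau algorithm, which Sec. V applies to random demand. Sec. VI gives numerical values and Sec. VII concludes. Proofs are in the appendices.

## II. RELATED WORK

Online leasing has mainly been studied through competitive ratios, for the parking permit problem [3][4] and for fleets of VMs [1][2]. Our purchase model is that of Wang et al. [2], up to scaling and a term that does not depend on the decisions. Its offline version is an interval covering problem, so each instance can be solved by linear programming [5]. Ambati et al. [6] evaluate offline purchases on traces, one demand layer at a time. These works do not give the expected optimum under random demand.

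Two boundary cases of (1) are classical in other language. The case $B=0$ is a loss system with $r$ servers and a truncated product-form law [7]. The case $r=1$ is a last passage problem of Seppäläinen–Johansson type [8] on a helix, and its Markov chain is a form of the exclusion process with sequential update [9]. To our knowledge, the case $B\ge1$, $1<r<\tau$ has not been solved before.

Our tools come from the Robinson–Schensted–Knuth (RSK) correspondence [10]. Greene [11] related tableau shapes to disjoint increasing subwords. Lemma 3 is a case of the known invariance of multi-path last passage values under RSK [12][13], and we prove it by Greene's exchange argument. Recent periodic constructions include jointly invariant measures for polymers driven by a common noise [14] and an RSK correspondence for cylindric tableaux [15]. Our process instead uses ordinary tableaux over a moving alphabet, truncated to $r$ rows. The use of strong approximation in Theorem 4 follows Glynn and Whitt [16] and Bodineau and Martin [17].

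## III. PROBLEM MODEL

### A. VM Instances and Prices

We consider one VM type over slots $[T]=\{1,\dots,T\}$, with demand $v(t)\ge0$ in slot $t$. A long-term instance lasts $\tau\ge2$ slots and costs $r$, including deployment. An on-demand instance lasts one slot and costs 1. Sec. V-D returns to the more general short-term instances of [1].

Let $y(t)$ and $u(t)$ be the numbers of long-term and on-demand instances bought in slot $t$, with $y(t)=0$ for $t\le0$. The offline optimum $\mathrm{OPT}_r(v)$ is the value of

$$
\min\ \sum_{t\in[T]}\big(r\,y(t)+u(t)\big)\quad\text{subject to}\quad \sum_{k=t-\tau+1}^{t}y(k)+u(t)\ge v(t),\quad y(t),u(t)\ge0,\quad\forall t\in[T]. \tag{2}
$$

The constraint matrix is totally unimodular, so integer demands have integer optimal purchases.

### B. Dual Formulation

A set $A\subseteq[T]$ is *admissible* if any $\tau$ consecutive slots contain at most $r$ of its elements. It is *separated* if its elements are at least $\tau$ apart. We write $v(A)=\sum_{t\in A}v(t)$.

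**Lemma 1.** *(a) For integer $r\ge0$, $\mathrm{OPT}_r(v)$ is the maximum of $v(A)$ over admissible sets. These are exactly the unions of $r$ disjoint separated sets.*

*(b) For fixed $v$, the map $r\mapsto\mathrm{OPT}_r(v)$ on $[0,\infty)$ is affine between consecutive integers.*

*(c) For integer $r$ and $\xi\in\{0,1\}^T$, the map $b\mapsto\mathrm{OPT}_r(b+\xi)$ on $[0,\infty)$ is affine between consecutive integers.*

### C. Long-run Cost and Excess

**Lemma 2.** *For bounded i.i.d. demand, the limit $c_r=\lim_{T\to\infty}\mathbb E\,\mathrm{OPT}_r(v)/T$ exists. For every $T$,*

$$Tc_r\le\mathbb E\,\mathrm{OPT}_r(v)\le(T+\tau)c_r .$$

Both lemmas are proved in Appendix A. For $0<r\le\tau$ and mean demand $\mu$, we define the *excess* $e_r$ by

$$c_r=\frac r\tau(\mu+e_r).$$

Constant demand has excess 0. The excess therefore expresses the cost of randomness as a number of permanently reserved VMs.

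## IV. TABLEAU ALGORITHM FOR THE OFFLINE OPTIMUM

Throughout this section, $r\ge1$ and the demands are integers.

### A. Preliminaries

A *tableau* is a Young diagram filled with integers that increase weakly along rows and strictly down columns. We write $|P|$ for the number of cells of $P$. Its reading word $w(P)$ lists the rows from bottom to top, each from left to right. Two words are *Knuth equivalent* if they are linked by the following moves on adjacent letters:

$$\text{(K1)}\quad yxz\leftrightarrow yzx\ \ (x<y\le z),\qquad\qquad\text{(K2)}\quad xzy\leftrightarrow zxy\ \ (x\le y<z).$$

Erasing all copies of the smallest entry leaves holes at the start of the first row. *Jeu de taquin* removes these holes from right to left. Each hole is repeatedly swapped with the smaller of its right and lower neighbors, the lower one in a tie, until it leaves the diagram. We use four standard facts [10][18][19].

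- **(F1)** Jeu de taquin preserves the Knuth class of the reading word.
- **(F2)** Suppose all entries of $Q$ are less than $t$. Appending $t$ to each of the first $v$ columns gives a tableau whose reading word is Knuth equivalent to $t^v\,w(Q)$. This is column insertion of $v$ copies of $t$.
- **(F3)** *Promotion* erases the entries $t-\tau$, applies jeu de taquin, and fills the vacated cells with $t$. For each shape, it is a bijection from tableaux with entries in $[t-\tau,t-1]$ to tableaux with entries in $[t-\tau+1,t]$.
- **(F4)** The Schur polynomial $s_\lambda(\omega_1,\dots,\omega_\tau)$ is the sum, over tableaux of shape $\lambda$ with entries in $[\tau]$, of the product of $\omega_{\text{entry}}$ over all cells. It is symmetric. Moreover, $s_\lambda(1,\dots,1)=\prod_{(i,k)\in\lambda}(\tau+k-i)/h_{ik}$, where $h_{ik}$ is the hook length of the cell in row $i$ and column $k$.

### B. The SLATE Algorithm

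Alg. 1 presents SLATE (SLide And Top-up Evaluation).

```
Algorithm 1: SLATE
Input: τ, r, v(1), ..., v(T)
Initialize: N_0 = 0; P_0 = a tableau with at most r rows and
            entries in [1-τ, 0] (empty by default)
1  for t = 1, ..., T do
2     Slide:  erase the entries t-τ from P_{t-1} and apply
              jeu de taquin, giving Q_t
3     Top up: append t to each of the first v(t) columns of Q_t
              that has fewer than r cells, giving P_t
4     N_t = N_{t-1} + |P_t| - |Q_t|
5  end
```

**Algorithm Procedure.** Each column records up to $r$ recent slots for which a demand layer has been charged. A full column has paid the price of a lease, so new demand in that layer is free (line 3). The slide forgets old charges and redistributes the remaining ones among the layers (line 2).

For example, take $\tau=3$, $r=2$ and $v=(1,2,2,1)$. With rows separated by slashes, the first three tableaux are $(1)$, $(1\,2/2)$ and $(1\,2/2\,3)$. In slot 4 the slide gives $(2\,2/3)$, whose first column is full. Hence $N_4=4$, the cost of two leases bought in slots 1 and 2. Optimizing the two layers separately would cost 5.

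### C. Correctness Analysis

Let $f=(f_1,\dots,f_k)$ be a list of *flags* in $\mathbb Z\cup\{\infty\}$. An *$f$-family* in a word $w$ consists of $k$ weakly increasing subwords on disjoint positions, possibly empty, where the $i$-th uses only letters at most $f_i$. Let $G(w;f)$ be the largest total length of an $f$-family, and let $G(P;f)=G(w(P);f)$.

**Lemma 3.** *$G(w;f)$ depends only on $f$ and the Knuth class of $w$.*

**Lemma 4.** *Let $P$ be a tableau and let $f$ have $k\ge1$ flags.*

*(a) Deleting all rows below row $k$ does not change $G(P;f)$.*

*(b) Suppose $P$ has at most $k$ rows, and all entries and flags are at least $a$. Then deleting the letters $a$ from $w(P)$ lowers $G$ by exactly their number.*

**Theorem 1.** *For every integer $r\ge1$ and every integer demand sequence, SLATE satisfies*

$$\mathrm{OPT}_r(v)-|P_0|\le N_T\le\mathrm{OPT}_r(v).$$

*In particular, $N_T=\mathrm{OPT}_r(v)$ when $P_0$ is empty.*

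The idea is that the $r$ separated sets of Lemma 1 and the $r$ increasing subwords of the tableau obey the same Bellman equation. A flag plays the role of a deadline for the last element of a set. Detailed proofs are in Appendices B–D.

## V. COST ANALYSIS UNDER RANDOM DEMAND

### A. Rounded Demand

Let $\lambda^j$ be the shape with $B$ columns of height $r$, followed by one column of height $j$.

**Theorem 2.** *Let $B\ge0$ and $1\le r\le\tau$ be integers. Let $v(t)=B+\xi(t)$, where the $\xi(t)$ are independent Bernoulli variables.*

*(a) If each $\xi(t)$ has mean $p\in(0,1)$, then $c_r=c(r,B,p)$ as given in (1).*

*(b) If the means $p_t\in(0,1)$ are $\tau$-periodic, then $\mathbb E\,\mathrm{OPT}_r(v)/T\to(rB+\mathbb EJ)/\tau$, where*

$$\Pr[J=j]\propto s_{\lambda^j}(\omega_1,\dots,\omega_\tau),\qquad\omega_t=\frac{p_t}{1-p_t}.$$

*In particular, the long-run cost is unchanged by any permutation of $p_1,\dots,p_\tau$.*

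In case (a), the stationary tableau has shape $\lambda^J$ and is uniform given its shape. The proof is in Appendix E. The following corollary, proved in Appendix F, describes the formula for large fleets and for long leases.

**Corollary 1.** *In the setting of Theorem 2(a), the following hold.*

*(a) The excess satisfies*

$$\frac{pq(\tau-r)}{B+r+p(\tau-r)}\ \le\ e_r\ \le\ \frac{pq(\tau-r)}{B+1+p(\tau-r)}. \tag{3}$$

*(b) Fix $p$ and let $\tau\to\infty$, with $r/\tau\to\gamma\in(0,1)$ and $B/\tau\to b\in[0,\infty)$. Then $c_r-rB/\tau$ tends to the smaller root $x$ of*

$$(p-x)(\gamma-x)=b\,(x-p\gamma).$$

Here $x$ is the cost per slot of the fluctuating top VM. At $b=0$ it equals $\min\{p,\gamma\}$, the cheaper of always renting and always reserving. As $b\to\infty$ it falls to $p\gamma$: the provider pays the reserved rate, and only for the slots in which the VM is needed.

### B. Two-level Demand and Extremal Laws

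Set $c(0,B,p)=0$. Extend $c(r,b,p)$ to real $r\in[0,\tau]$ and $b\ge0$ by bilinear interpolation between integer points.

**Theorem 3.** *Let $r\in[0,\tau]$ be real and $p\in(0,1)$.*

*(a) Let $0\le L<U$. If the demand is i.i.d., equal to $U$ with probability $p$ and to $L$ otherwise, then*

$$c_r=(U-L)\;c\Big(r,\frac{L}{U-L},p\Big).$$

*(b) This is the largest value of $c_r$ among i.i.d. demands in $[L,U]$ with mean $L+p(U-L)$.*

*(c) For integer $B\ge0$, the smallest value of $c_r$ among bounded i.i.d. integer demands with mean $B+p$ is $c(r,B,p)$.*

Thus no bounded unbiased rounding applied independently in each slot is cheaper to cover than the rounding of [1]. The proof is in Appendix G.

### C. Large Fleets

Real demand takes more than two values. For large fleets, its mean and variance determine the excess to first order.

**Theorem 4.** *Let $\zeta(1),\zeta(2),\dots$ be bounded i.i.d. variables with mean 0 and variance 1. There is a constant $C$, depending only on their law, with the following property. Let $1\le r<\tau$ be integers, and let $v(t)=\mu+\sigma\zeta(t)$ with $\sigma>0$. If*

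$$\frac\mu\sigma\ge3\qquad\text{and}\qquad\varepsilon:=\frac{\tau\ln(\mu/\sigma)}{\mu/\sigma}\le\frac1C,$$

*then*

$$\Big|\,e_r-\frac{\sigma^2(\tau-r)}{\mu}\Big|\ \le\ C\varepsilon\cdot\frac{\sigma^2(\tau-r)}{\mu}.$$

For instance, fix $\tau$ and $r$, and let $\sigma^2=\mu\to\infty$. The optimal excess tends to the constant $\tau-r$. Every fixed reservation level, topped up on demand, has excess at least of order $\sqrt\mu$.

The proof, in Appendix H, couples the noise with fair coin tosses. It then absorbs the coupling error into a small change of the baseline demand and applies (3).

### D. Billing Cycles, Deployment Costs and Online Purchase

In the full purchase model of [1], a short-term instance is billed in cycles of several slots and incurs a deployment cost unless it is renewed. We have no exact formula for that model, but our results bracket it. Let GREEDY be the online rule that buys just enough long-term instances to cover the current demand.

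**Corollary 2.** *Normalize the short-term price to 1 per slot, and let the long-term price, including deployment, be an integer $1\le r<\tau$. For every billing cycle, every short-term deployment cost and every integer demand sequence, the optimal purchase and deployment cost lies between $\mathrm{OPT}_r(v)$ and $r\,\mathrm{OPT}_1(v)$. GREEDY pays exactly the latter.*

*Proof.* Replacing each short-term cycle by on-demand slots, and dropping its deployment cost, gives the lower bound. SLATE with price 1 keeps a single row, which lists the purchase times of GREEDY's active instances. By Theorem 1, GREEDY therefore buys $\mathrm{OPT}_1(v)$ instances. ∎

The long-run excess in the full model thus lies between $e_r$ and $e_1$, and GREEDY attains $e_1$. For integer demand satisfying Theorem 4, these are $\sigma^2(\tau-r)/\mu$ and $\sigma^2(\tau-1)/\mu$, up to factors $1+O(\varepsilon)$.

## VI. NUMERICAL EVALUATION

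Table I evaluates the formulas at $\tau=6$, $r=3$ and $p=1/2$. No simulation is involved.

**TABLE I: Excess, in reserved VMs, under rounded demand**

| $B$ | 0 | 1 | 2 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|
| Offline optimum, from (1) | 0.262 | 0.186 | 0.146 | 0.091 | 0.056 | 0.014 |
| GREEDY (online) | 0.357 | 0.278 | 0.227 | 0.147 | 0.093 | 0.023 |
| Offline, layer by layer | 0.262 | 0.262 | 0.262 | 0.262 | 0.262 | 0.262 |
| Best fixed reservation level | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |

The last two methods gain nothing from a larger baseline. Already at $B=2$, the online rule is cheaper than the hindsight solution computed layer by layer.

## VII. CONCLUSION

We determined the optimal long-run cost of covering a fixed, randomly rounded prediction with reserved and on-demand VMs. A tableau evolving by jeu de taquin computes the offline optimum, and rounded demand gives it an explicit stationary law. The resulting formula also yields extremal bounds and a large-fleet law for bounded i.i.d. demand. Exact costs with multi-slot billing cycles or short-term deployment costs, and the exact cost of the best online policy, are not settled here.

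## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

A 0/1 matrix whose ones are consecutive in each row is totally unimodular. It remains so after unit rows or columns are appended [5].

*Proof of Lemma 1.* (a) The dual of (2) maximizes $\sum_t v(t)z(t)$ over $z\in[0,1]^T$ whose sum on any $\tau$ consecutive slots is at most $r$. This polytope is integral, which gives the first claim. If $a_1<a_2<\cdots$ is admissible, then $a_{i+r}-a_i\ge\tau$. Grouping the indices modulo $r$ gives $r$ separated sets. The converse is immediate.

For (b) and (c), let $h$ be a convex integer-valued function on a finite interval of integers. Its increments are nondecreasing integers. Hence, for each integer $j$, a single $n$ minimizes $sn+h(n)$ for all $s\in[j,j+1]$, and the minimum is affine in $s$ on that interval.

(b) For integer $v$, let $h(n)$ be the least value of $\sum_tu(t)$ in (2) under the extra constraint $\sum_ty(t)\le n$. The extra row consists of consecutive ones, so $h$ is integer-valued at integers. It is convex because it is the value of a linear program. Now $\mathrm{OPT}_r(v)=\min_n(rn+h(n))$, over integers $0\le n\le\sum_tv(t)$. Homogeneity and continuity extend the claim to real $v$.

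(c) Let $h(n)$ be the maximum of $\xi(A)$ over admissible sets of size $n$. The same argument shows that $h$ is concave and integer-valued. Finally, $\mathrm{OPT}_r(b+\xi)=\max_n(bn+h(n))$. ∎

*Proof of Lemma 2.* By Lemma 1(b), we may take $r$ to be an integer. Let $a_T=\mathbb E\,\mathrm{OPT}_r(v)$. Restricting an admissible set to two consecutive blocks shows that $a_T$ is subadditive. Hence $c_r=\lim a_T/T=\inf a_T/T$.

Next take $n$ blocks of length $T$, each followed by $\tau$ unused slots, and choose an optimal set in each block. Their union is admissible, so $a_{n(T+\tau)}\ge na_T$. Letting $n\to\infty$ gives $a_T\le(T+\tau)c_r$. ∎

## APPENDIX B: PROOF OF LEMMA 3

*Proof.* Let $w$ and $w'$ differ by one Knuth move, with $xz$ in $w$ and $zx$ in $w'$. No increasing subword of $w'$ contains both swapped letters. Thus every $f$-family in $w'$ is also one in $w$.

Conversely, an $f$-family in $w$ is one in $w'$ unless some member $S=S_1xzS_2$ contains both swapped letters. The third letter $y$ of the move cannot belong to $S$. There are two cases.

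- If $y$ is unused, replace $S$ by $S_1yzS_2$ for (K1), and by $S_1xyS_2$ for (K2).
- If $y$ belongs to a member $S'=S_1'yS_2'$, replace $(S,S')$ by $(S_1'yzS_2,\ S_1xS_2')$ for (K1), and by $(S_1'zS_2,\ S_1xyS_2')$ for (K2).

In each case, the new members are disjoint weakly increasing subwords of $w'$ with the same total length. No member's last letter increases, so the flags are respected. ∎

## APPENDIX C: PROOF OF LEMMA 4

*Proof.* Let $P'$ be $P$ without its first row. The *lower part* of a member is its portion in $P'$, which precedes its portion in the first row. The nonempty lower parts form a family in $P'$ whose flags are their last letters. Any other family in $P'$ with these flags can be substituted for them.

(a) We use induction on $k$, the case $k=0$ being trivial. Take an optimal family, and suppose that all $k$ lower parts are nonempty. Let $S$ be a member whose lower part has the smallest last letter, $g$. Then no member uses a first-row letter smaller than $g$.

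The lower part of $S$ meets each column at most once, because the entries of a column appear in strictly decreasing order in $w(P)$. The top entries of the columns it meets are smaller than $g$, and hence unused. Replace the lower part of $S$ by these top entries. This preserves the total length and puts $S$ inside the first row.

We may therefore assume that at most $k-1$ lower parts are nonempty. By induction, they can be replaced without loss of length by a family in the first $k-1$ rows of $P'$. The resulting family lies in the first $k$ rows of $P$.

(b) We first prove a claim. In a concatenation of $h$ weakly increasing words, every family can be replaced by one with the same flags, the same total length, and at most $h$ nonempty members. This is trivial for $h=0$. By induction and substitution, we may assume that at most $h-1$ members meet the first $h-1$ words. The other members lie in the last word, and can be merged into the one among them with the largest flag. This proves the claim.

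All letters $a$ lie at the start of the first row. Take an optimal family in the word with these letters deleted. Since $P'$ has at most $k-1$ rows, the claim lets us assume that some member has an empty lower part. Its flag is at least $a$, so all the letters $a$ can be prefixed to it. Thus the deletion lowers $G$ by at least their number. It cannot lower $G$ by more. ∎

## APPENDIX D: PROOF OF THEOREM 1

*Proof.* For $t\ge0$, consider lists $f$ of $r$ flags, all at least $t-\tau$. Let $V_t(f)$ be the largest total demand of $r$ disjoint separated subsets of $[t]$, where the $i$-th has no element above $f_i$. Let

$$W_t(f)=N_t-|P_t|+G(P_t;f).$$

Write $f^i$ for $f$ with its $i$-th flag replaced by $t-\tau$. We claim that for $t\ge1$, both $X=V$ and $X=W$ satisfy

$$X_t(f)=\max\Big\{X_{t-1}(f),\ \max_{i:\,f_i\ge t}\big[v(t)+X_{t-1}(f^i)\big]\Big\}. \tag{4}$$

For $V$, either slot $t$ is unused or it ends the $i$-th set. In the second case, the other elements of that set are at most $t-\tau$. This gives (4).

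For $W$, note that $P_{t-1}$ has at most $r$ rows and entries in $[t-\tau,t-1]$. Apply Lemma 4(b) with $a=t-\tau$, followed by (F1) and Lemma 3. For all flags at least $t-\tau$, this gives

$$W_{t-1}(f)=N_{t-1}-|Q_t|+G(Q_t;f). \tag{5}$$

The tableau $P_t$ consists of the first $r$ rows of the tableau obtained by appending $t$ to the first $v(t)$ columns of $Q_t$. By Lemma 4(a), (F2) and Lemma 3,

$$G(P_t;f)=G\big(t^{v(t)}w(Q_t);f\big).$$

In the word on the right, $t$ is the largest letter and its copies come first. A member containing $t$ therefore contains no other letter. If any copy is used, we may give all copies to a single member $i$ with $f_i\ge t$. Since $Q_t$ has no entry at most $t-\tau$, the best total length of the other members is $G(Q_t;f^i)$. Hence

$$G(P_t;f)=\max\Big\{G(Q_t;f),\ \max_{i:\,f_i\ge t}\big[v(t)+G(Q_t;f^i)\big]\Big\}.$$

Add $N_t-|P_t|=N_{t-1}-|Q_t|$ to both sides and use (5). This gives (4) for $W$.

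Initially, $V_0=0$ and $-|P_0|\le W_0\le0$. Recursion (4) is monotone and commutes with adding constants, so $V_t-|P_0|\le W_t\le V_t$ for all $t$.

Finally, set all flags to $\infty$. Then $V_T=\mathrm{OPT}_r(v)$ by Lemma 1(a). The rows of $P_T$ form a family, so $G(P_T;f)=|P_T|$ and $W_T=N_T$. ∎

## APPENDIX E: PROOF OF THEOREM 2

*Proof.* We prove (b) first, extending $\omega_t$ periodically to all integers $t$. Let $\mathcal T_t$ be the set of tableaux with entries in $[t-\tau+1,t]$ and shape $\lambda^j$ for some $0\le j\le r$. Let $\pi_t$ be the law on $\mathcal T_t$ proportional to the product of $\omega_{\text{entry}}$ over all cells. Start SLATE from $P_0\sim\pi_0$, independently of the demand. We show by induction that $P_t\sim\pi_t$.

Suppose $P_{t-1}\sim\pi_{t-1}$, and let $\tilde P$ be its promotion. Promotion preserves the shape and replaces each entry $t-\tau$ by an entry $t$. By (F3) and $\omega_t=\omega_{t-\tau}$, we have $\tilde P\sim\pi_t$. Moreover, erasing the entries $t$ from $\tilde P$ gives exactly $Q_t$.

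Now fix $Q_t$, and consider the elements of $\mathcal T_t$ that reduce to it when their entries $t$ are erased. Their first $B$ columns have height $r$, and each column contains $t$ at most once. Such an element is therefore determined by whether column $B+1$ contains $t$.

- If column $B+1$ of $Q_t$ has fewer than $r$ cells, there are exactly two such elements. They are the outputs of the top-up for $v(t)=B$ and $v(t)=B+1$. Their weights are in the ratio $1:\omega_t=(1-p_t):p_t$.
- If that column has $r$ cells, there is exactly one such element, and both demand values produce it.

Since $\xi(t)$ is independent of $Q_t$, the tableaux $P_t$ and $\tilde P$ have the same conditional law given $Q_t$. Hence $P_t\sim\pi_t$.

By (F4), $P_{n\tau}$ has shape $\lambda^J$, with $J$ distributed as in (b). Its size is the number of cells added in slots $(n-1)\tau+1,\dots,n\tau$. Therefore $\mathbb EN_{n\tau}=n(rB+\mathbb EJ)$. Theorem 1 gives $|\mathrm{OPT}_r(v)-N_T|\le r(B+1)$, and each slot adds at most $B+1$ cells. This proves (b).

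For (a), we have $\Pr[J=j]\propto(p/q)^js_{\lambda^j}(1,\dots,1)$. Passing from $\lambda^j$ to $\lambda^{j+1}$ adds the cell in row $j+1$ and column $B+1$. This changes the product in (F4) in three ways:

- The new cell contributes $B+\tau-j$.
- The product of the hook lengths above it is multiplied by $j+1$.
- The hook lengths to its left are $r-j,\dots,r-j+B-1$, and each increases by 1. Their product is multiplied by $(B+r-j)/(r-j)$.

Consequently,

$$\frac{\Pr[J=j+1]}{\Pr[J=j]}=\frac pq\cdot\frac{r-j}{j+1}\cdot\frac{B+\tau-j}{B+r-j},\qquad0\le j<r. \tag{6}$$

The weights in (1) have the same ratios. ∎

## APPENDIX F: PROOF OF COROLLARY 1

*Proof.* (a) We have $e_r=\mathbb EJ/r-p$. The last factor in (6) equals $1+\kappa_j$, where

$$\frac{\tau-r}{B+r}\le\kappa_j=\frac{\tau-r}{B+r-j}\le\frac{\tau-r}{B+1}.$$

If $\kappa_j$ were a constant $\kappa$, then $J$ would be binomial with $r$ trials and success probability $p+pq\kappa/(1+p\kappa)$. Larger ratios of successive probabilities give a stochastically larger law. Substituting the two extreme values of $\kappa$ yields (3).

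(b) The ratio (6) decreases in $j$. At $j=\lfloor s\tau\rfloor$ with $0<s<\gamma$, it tends to

$$R(s)=\frac{p(\gamma-s)(b+1-s)}{qs(b+\gamma-s)}.$$

Expanding shows that $R(s)-1$ has the sign of the quadratic $g(s)=(p-s)(\gamma-s)-b(s-p\gamma)$. Since $g(0)>0\ge g(\gamma)$, the function $g$ is positive on $(0,x)$ and negative on $(x,\gamma)$. For each fixed $\delta>0$, the probabilities thus decay geometrically as $j$ moves away from the interval $[(x-\delta)\tau,(x+\delta)\tau]$. Hence $J/\tau\to x$ in probability, and in mean because $J/\tau$ is bounded. ∎

## APPENDIX G: PROOF OF THEOREM 3

*Proof.* For (a), write $v=(U-L)(b+\xi)$ with $b=L/(U-L)$. The claim follows from homogeneity, Lemma 1(b), Lemma 1(c) and Theorem 2(a).

For (b) and (c), note that the value of (2) is convex in each $v(t)$. A convex function lies below its chord on $[L,U]$. Replacing one demand by an independent $\{L,U\}$-valued variable with the same mean therefore cannot decrease the expected optimum.

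At every integer, a convex function lies on or above the line through its values at $B$ and $B+1$. Replacing an integer demand of mean $B+p$ by $B+\xi(t)$ therefore cannot increase the expected optimum. Make these replacements one slot at a time, and let $T\to\infty$. ∎

## APPENDIX H: PROOF OF THEOREM 4

*Proof.* By homogeneity, take $\sigma=1$. Let $K\ge1$ bound $|\zeta(t)|$, and let $\zeta'(t)$ be independent fair signs. All implied constants depend only on the law of $\zeta$. By taking $C$ large, we may assume $\mu\ge2K$ and $\tau\le\mu$.

Set $n=\lceil\mu^3\rceil$ and $T=n\tau$. For an admissible set $A$, let $D(A)=r(n+1)-|A|$, which is positive because $|A|\le rn$. For $\eta\in\{\zeta,\zeta'\}$ and $\nu\in[\mu/2,2\mu]$, define

$$H(\nu,\eta)=\mathrm{OPT}_r(\nu+\eta)-\nu r(n+1)=\max_{A\text{ admissible}}\big[\eta(A)-\nu D(A)\big].$$

Let $e(\nu,\eta)$ be the excess of the demand $\nu+\eta$. There is a fixed periodic admissible set of size $rn$, and no admissible set is larger. It follows that $0\le e(\nu,\eta)\le K$ and $|H(\nu,\eta)|\le(K+2)rn$. Lemma 2 then gives

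$$\Big|\frac{\mathbb EH(\nu,\eta)}{rn}-e(\nu,\eta)\Big|\le\frac{2\mu}{n}\le\frac2{\mu^2}. \tag{7}$$

*Step 1: counting runs.* A *run* of $A$ is a maximal progression $t,t+\tau,t+2\tau,\dots$ contained in $A$. Let $n_t=|A\cap(t-\tau,t]|$, so that $n_t\le r$. If a run starts at $t$, then $n_t=n_{t-1}+1$, and hence $r-n_{t-1}\ge1$. The number of runs is therefore at most

$$\sum_{t=0}^{T+\tau-1}(r-n_t)=r(T+\tau)-\tau|A|=\tau D(A). \tag{8}$$

*Step 2: coupling.* We use the Komlós–Major–Tusnády theorem [20]. Bounded i.i.d. variables with mean 0 and variance 1 can be coupled with i.i.d. standard normals so that their partial sums $S_k$ and $Z_k$ satisfy

$$\Pr\Big[\max_{k\le n}|S_k-Z_k|>C_1\ln n+x\Big]\le C_2e^{-C_3x}\qquad\text{for all }x>0.$$

The positive constants $C_1,C_2,C_3$ depend only on the law of the variables.

Couple $\zeta$ and $\zeta'$ to the same normals, independently in each of the $\tau$ residue classes modulo $\tau$. By a union bound, there is a $\Delta=O(\ln\mu)$ such that, with probability at least $1-\mu^{-2}$, their partial sums in every class differ by at most $\Delta$. On this event, their sums over any run differ by at most $2\Delta$. By (8),

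$$|\zeta(A)-\zeta'(A)|\le2\Delta\tau D(A)\qquad\text{for every admissible }A.$$

*Step 3: shifting the baseline.* Let $\mu_-$ be the largest odd integer at most $\mu-2\Delta\tau$, and let $\mu_+$ be the smallest odd integer at least $\mu+2\Delta\tau$. Both equal $\mu(1+O(\varepsilon))$, so they lie in $[\mu/2,2\mu]$ when $C$ is large. On the event of Step 2,

$$H(\mu_+,\zeta')\le H(\mu,\zeta)\le H(\mu_-,\zeta').$$

Take expectations, using the bound on $|H|$ outside that event. With (7), this gives

$$e(\mu_+,\zeta')-O(\mu^{-2})\le e(\mu,\zeta)\le e(\mu_-,\zeta')+O(\mu^{-2}).$$

For odd $\nu=2B+1$, the demand $\nu+\zeta'$ is twice a rounded demand with baseline $B$ and $p=1/2$. By (3),

$$\frac{\tau-r}{2B+\tau+r}\le e(\nu,\zeta')\le\frac{\tau-r}{2B+2+\tau-r}.$$

Thus $e(\mu_\pm,\zeta')=(1+O(\varepsilon))(\tau-r)/\mu$. Since $\mu^{-2}\le\varepsilon(\tau-r)/\mu$, the same estimate holds for $e(\mu,\zeta)$. ∎
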